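\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\numberwithin{equation}{section}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\hmu}{\hat{\mu}}
\newcommand{\bPhi}{\bar{\Phi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ha}{\hat{a}}
\newcommand{\hb}{\hat{b}}
\newcommand{\hw}{\hat{w}}
\newcommand{\hpsi}{\hat{\psi}}
\newcommand{\one}{\mathbf{1}}

\title{An Optimal Inspector for Cherry-picking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reporter who chooses the datasets on which an algorithm is evaluated can show an improvement that does not exist.
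Komiyama and Maehara proved that an inspector who runs as many new experiments as were reported detects such claims, provided that the results are normal with known variance.
We determine how much bias can escape inspection when nothing is assumed about the distribution.
We give a single inspector with an explicit guarantee and show that, when the inspection is small compared with the reported and withheld sets, it is optimal up to an absolute constant for every distribution.
For normal results we find the exact optimal threshold in the original model.
We also show that rerunning withheld datasets can be far cheaper than running new ones.
\end{abstract}

\section{Introduction}

An empirical claim in machine learning usually rests on a table of results over several datasets.
Readers take the table as evidence about datasets that do not appear in it.
This is justified if the datasets were chosen without regard to the outcome.
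It fails if the author tried many and kept the favourable ones, and releasing code does not help, because every published number may be correct.

Komiyama and Maehara \cite{KM18} showed that such \emph{cherry-picking} invalidates the standard $p$-value and that a worst-case correction has little power.
They proposed a check after publication.
The reporter, who shows $n$ datasets, must establish an improvement larger than a margin $\mu_{\mathrm{gap}}$, and an inspector compares the report with $n$ new datasets by a $z$-test.
Their main result \cite[Theorem 5]{KM18} is that a margin of order $1/\sqrt n$ lets the inspector detect a false claim with high probability.

That theorem assumes normal results with known variance, asks the inspector to work as hard as the reporter, and comes with no lower bound.
Its authors leave a nonparametric version, covering heavy tails, as an open problem.
Heavy tails change the question, since a reporter can then gain much by moving a few extreme results, which a comparison of two sample means is unlikely to reveal.

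\paragraph{Contributions:} We answer four questions about the inspector.
\begin{itemize}
\item \textbf{What is the best margin in the original model?}
We find it exactly, for finite samples and any number $m\le n$ of inspected datasets (Section \ref{sec:normal}).
With $m=n$ and all error levels $0.05$ it is about $1.52/\sqrt n$, against the $3.97/\sqrt n$ stated in \cite{KM18}.

\item \textbf{Can normality be dropped?}
Our main result is an inspector that is valid for arbitrary results and bounds the undetected bias by an explicit quantity $\Delta_q$ (Section \ref{sec:free}).
It needs no knowledge of the variance or the tails, and no independence if it reruns withheld datasets.

\item \textbf{Can another inspector do better?}
For every distribution we construct a reporter who gains a constant multiple of $\Delta_q$ against all distribution-free inspectors, even one designed for that distribution (Section \ref{sec:lower}).
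This holds when the inspection is small compared with the reported and withheld sets.

\item \textbf{Which datasets should be inspected?}
For normal results we obtain matching rates for an inspector who reruns withheld datasets (Section \ref{sec:design}).
If $n^{3/4}$ datasets are withheld, for example, $\sqrt n$ reruns give a margin of order $1/\sqrt n$, which would take order $n$ new datasets.
\end{itemize}

\subsection{Related work}

\textbf{Strategic selection:}
Decisions based on samples chosen by an interested party are studied in \cite{ZCC19,DOS21}, and tests for $p$-hacking across a literature in \cite{EKW22}.
The evaluator in these works sees only the selected results.

\textbf{Missing not at random:}
Ma et al.\ \cite{MVB24,MVG26} give minimax rates for estimates and confidence intervals for a mean when values go missing in a value-dependent way and cannot be recovered.
With a constant missing fraction, the error decays logarithmically for normal data with known variance and does not vanish over classes defined by moments.
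We ask what a few recovered values add, and we answer for each distribution separately.

\textbf{Follow-up sampling:}
Subsampling the missing units is due to Hansen and Hurwitz \cite{HH46}.
Recent uses include model-based tests of the missingness mechanism \cite{NAMB22} and audits with binary labels \cite{AS26}.
If a fraction $\eps$ is missing and $m$ units are followed up, the Hansen--Hurwitz estimator has error $O(\eps s/\sqrt m)$, where $s$ is the standard deviation of the missing values.
The factor $\eps$ in our bounds has the same origin.
Here, however, $s$ is unknown and is chosen by the reporter, and no nontrivial confidence interval for a mean is valid for all distributions \cite{BS56}.
An inspector avoids this obstacle because any discrepancy between the two samples is grounds for flagging the report.

\textbf{Heavy-tailed mean estimation:}
Clipping at empirical quantiles is a standard device \cite{LM21}.
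Dang et al.\ \cite{DLSV23} characterize the error of mean estimation near each distribution by a trimmed standard deviation plus a tail term.
Our $\Delta_q$ has a similar form, and our lower bound borrows their two perturbations, a linear tilt and a change of tail mass.
Their problem has no reporter.
In ours, the perturbation must be produced by selecting exactly $n$ of $N$ given values, the tail terms depend on $n$ and $N$, and the upper bound must survive a reporter who manipulates the clipping levels.

\section{Problem Setup}

There are $N$ datasets, and $v_i\in\Real$ is the improvement measured on the $i$-th.
We call $v=(v_1,\dots,v_N)$ the \emph{pool} and write $F_v$ for its empirical law and $\hmu_A$ for its mean.
A \emph{reporter} sees $v$ and publishes $n$ of its entries, $1\le n<N$, by any randomized rule.
Their mean is $\hmu_P$.
The reporter is \emph{honest} if the published indices are uniformly random and independent of $v$.
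We put
\[
k=N-n,\qquad p=n/N,\qquad \eps=k/N,\qquad \nu=\min(n,k).
\]
Let $\bPhi$ be the standard normal survival function and $z_u=\bPhi^{-1}(u)$.
For a law $A$ we write $Af=\int f\,dA$.

\subsection{Inspection}

After the report is fixed, the inspector obtains $m$ more values, with mean $\hmu_I$, in one of two ways.
\emph{Fresh} values are new independent draws from $F$, where the pool is i.i.d.\ from $F$.
This is the model of \cite{KM18}, whose $N_A,N_P,N_I$ are our $N,n,m$.
\emph{Withheld} values are drawn uniformly without replacement from the $k$ unpublished entries.
This requires the list of candidate datasets to be known, as it is for a public repository.

\begin{definition}{\rm (Inspector)}
An inspector is a randomized function of the reported and inspected values that either flags or passes the report.
It has level $\beta$ for a class of pools if, for each of them, it flags an honest reporter with probability at most $\beta$.
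It is distribution-free with level $\beta$ if this holds for all i.i.d.\ pools.
\end{definition}

The reporters in our lower bounds treat the indices symmetrically, so showing the indices to the inspector would change nothing.
In \cite{KM18} a claim is significant at level $\alpha$ when $\hmu_P\ge t$, where $t=\mu_{\mathrm{gap}}+z_\alpha/\sqrt n$.
Their guarantee has the following form.

\begin{definition}{\rm (Safe threshold)}
An inspector makes $t$ $\delta$-safe if, for an i.i.d.\ $\Normal(0,1)$ pool and every reporter,
$\Prob[\hmu_P\ge t\text{ and the report passes}]\le\delta$.
\end{definition}

\section{Inspector under Normality}
\label{sec:normal}

We begin with the original problem, in which the guarantee must hold however large the pool is.

\begin{theorem}{\rm (Exact threshold, fresh values)}
\label{thm:exact}
Let $1\le m\le n$ and let $\beta,\delta\in(0,1)$ satisfy $\sqrt\beta+\delta\le1$. Put
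\[
t^*=\frac{z_\delta}{\sqrt m}+\max_{\beta<s<1}\left(\frac{z_s}{\sqrt m}+\frac{z_{\beta/s}}{\sqrt n}\right).
\]
\begin{enumerate}
\item[(a)] The inspector who flags when $\hmu_P\ge t^*$ and $\hmu_I\le z_\delta/\sqrt m$ has level $\beta$ for all $\Normal(\mu,1)$ pools and makes $t^*$ $\delta$-safe for every $N$.
\item[(b)] If $t<t^*$, then for all large $N$ no inspector with level $\beta$ for these pools makes $t$ $\delta$-safe.
\end{enumerate}
For $m=n$ we have $t^*=(z_\delta+2z_{\sqrt\beta})/\sqrt n$.
\end{theorem}

All proofs are in the appendix.
For $m=n$ the optimal margin is thus given by $\sqrt n\,\mu_{\mathrm{gap}}=2z_{\sqrt\beta}+z_\delta-z_\alpha$.
The value stated in \cite{KM18} is $z_\beta+(z_\alpha+z_\delta)/\sqrt2$, and the proof there uses $\sqrt2$ times that value.
At $\alpha=\beta=\delta=0.05$ these three numbers are about $1.52$, $3.97$ and $5.62$.

\section{Inspector without Distributional Assumptions}
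\label{sec:free}

\subsection{A rank check and a mean check}

Fix $\beta,\delta\in(0,1)$ and $1\le m\le n$, and set
\begin{equation}
L=\log\frac{14}{\min(\beta,\delta)},\qquad q=\frac{8L}{m}.
\label{eq:q}
\end{equation}
Roughly, $q$ is the smallest probability that $m$ values can resolve.
For $a\le b$ let $\psi_{a,b}(x)=\min(\max(x,a),b)$. For laws $A,B$ on $\Real$ define
\[
w_{a,b}(A)=\sqrt{q\,\Var_A(\psi_{a,b})+q^2(b-a)^2},\qquad
\Lambda(A,B)=\sup_J\max\left\{\frac{A(J)+q}{B(J)+q},\frac{B(J)+q}{A(J)+q}\right\},
\]
where $J$ ranges over open and closed half-lines in both directions.

\begin{definition}{\rm (Clipping inspector)}
Let $G$ and $\hat H$ be the empirical laws of the reported and the inspected values.
If $q\ge1/62$, pass.
Otherwise let $\ha\le\hb$ be the $\lceil15qn\rceil$-th smallest and largest reported values, and put $\hpsi=\psi_{\ha,\hb}$ and $\hw=w_{\ha,\hb}(G)$.
Flag the report if and only if
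\[
\Lambda(G,\hat H)>4\qquad\text{or}\qquad G\hpsi-\hat H\hpsi>66\,\hw .
\]
\end{definition}

The second check compares clipped means.
The first depends only on ranks.
It limits how many values can be hidden below $\ha$, and it stops the reporter from loosening the second check by publishing unusually dispersed values.
The rule takes $O(n\log n)$ time and does not use $N$.
Its constants are chosen to keep the proofs short and are too large for use on small benchmarks.

\subsection{The bias that can escape}

The guarantee is expressed through the quantity
\begin{equation}
\Delta_q(v)=\eps\,\inf_{a\le b}\left\{w_{a,b}(F_v)+\frac1n\sum_{i=1}^N(v_i-b)_++\frac1k\sum_{i=1}^N(a-v_i)_+\right\}.
\label{eq:Delta}
\end{equation}

\begin{theorem}{\rm (Distribution-free inspector)}
\label{thm:main}
The clipping inspector has the following properties.
\begin{enumerate}
\item[(a)] It has level $\beta$ for every i.i.d.\ pool with fresh values, and for every fixed $v\in\Real^N$ with withheld values.
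\item[(b)] Fix the pool and the report. Let $H$ be the law from which the inspected values are drawn, and suppose that it has a mean $\mu_H$.
With probability at least $1-\delta$, either the report is flagged or
\[
\hmu_P-\mu_H\le1100\,\bigl\{w_{a,b}(B)+G(x-b)_++H(a-x)_+\bigr\}
\]
for all $a\le b$ and all mixtures $B$ of $G$ and $H$.
\item[(c)] With withheld values, for every $v\in\Real^N$ and every reporter,
\[
\Prob\bigl[\hmu_P-\hmu_A>1100\,\Delta_q(v)\text{ and the report passes}\bigr]\le\delta .
\]
\end{enumerate}
\end{theorem}

Part (c) compares the report with what full disclosure would have shown.
The three terms of \eqref{eq:Delta} correspond to three things that a reporter can do: tilt the selection slightly inside $[a,b]$, publish everything above $b$, and withhold everything below $a$.
The inspector attains the best interval $[a,b]$ without seeing the pool.

\subsection{Rates under tail conditions}

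If the claim is based on the clipped mean $G\hpsi$ of the report, the rate of \cite[Theorem 5]{KM18} holds for every law with finite, unknown variance and for every $N$.

\begin{corollary}{\rm (Fresh values)}
\label{cor:fresh}
Let $F$ have mean $\mu$ and variance $\sigma^2$, and let $q<1/62$.
For every reporter, with probability at least $1-\delta$, either the report is flagged or $G\hpsi\le\mu+600\,\sigma\sqrt q$.
\end{corollary}

For the ordinary mean the tails matter, as the next result shows.

\begin{corollary}{\rm (Withheld values)}
\label{cor:rates}
Let the pool be i.i.d.\ with mean $\mu$, and let $m\le\nu$.
For every reporter, with probability at least $1-2\delta$, either the report is flagged or $\hmu_P-\hmu_A\le C\sigma\eps R$.
Here $C$ depends only on $\beta,\delta$, and
\[
R=\begin{cases}
m^{-1/2}+m^{-1}\sqrt{\log(N/\nu)}&\text{if }\E\exp((v_1-\mu)^2/\sigma^2)\le2,\\[2pt]
m^{-1/2}+m^{1/r-1}(N/\nu)^{1/r}&\text{if }\E|v_1-\mu|^r\le\sigma^r\text{ for some }r>1.
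\end{cases}
\]
\end{corollary}

\section{Limits of Inspection}
\label{sec:lower}

We now show that $\Delta_q$ is the right quantity for each distribution, and not only for the worst member of a class.
The competing inspector may use both kinds of values.

\begin{theorem}{\rm (Lower bound for every distribution)}
\label{thm:lower}
Let $c=10^{-5}$ and $\beta=\delta=\eta\le1/20$, and let $q$ be as in \eqref{eq:q}. Suppose that
\[
\log(1/\eta)\le m\le\min\{k/2,\ c\,\nu\log(1/\eta)\}.
\]
Let the pool be i.i.d.\ from an arbitrary law $F$ on $\Real$.
There is a reporter such that every distribution-free inspector with level $\eta$, given $m$ withheld and $m$ fresh values, satisfies
\[
\Prob\bigl[\hmu_P-\hmu_A\ge c\,\Delta_q(v)\text{ and the report passes}\bigr]\ge\eta^{1/4}/8>\eta .
\]
\end{theorem}

No moment of $F$ is assumed, and the inspector may depend on $F$.
Theorems \ref{thm:main}(c) and \ref{thm:lower} therefore match in their dependence on the distribution, the sample sizes and the error level.

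They also show that neither term of $R$ can be improved when $\nu/m$ is large.
Let $q\le1/4$, let $v^+$ be the $\lceil qn\rceil$-th largest entry of the pool, and let $v^-$ be the $\lceil qk\rceil$-th smallest. Then
\[
\Delta_q(v)\ge\eps\max\Bigl\{\sqrt q\,\min_\theta F_v|x-\theta|,\ q(v^+-v^-)\Bigr\}.
\]
Indeed, the two tail terms in \eqref{eq:Delta} add up to at least $F_v|x-\psi_{a,b}(x)|$, and they are at least $q(v^+-b)$ and $q(a-v^-)$ respectively.
A symmetric two-point law gives the first term of $R$.
The second comes from the law with mass $2q\nu/N$ at each of $\pm T$ and the rest at $0$, with $T$ as large as the tail condition allows.
For this law $v^+-v^-\ge T$ with probability tending to one as $\nu/m\to\infty$.

\section{Fresh versus Withheld Datasets}
\label{sec:design}

We return to normal pools and allow the competing inspector to rely on normality and on the known variance.

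\begin{theorem}{\rm (Optimal rate for a finite normal pool)}
\label{thm:design}
There is an absolute constant $C$ for which the following hold.
\begin{enumerate}
\item[(a)] With $m$ withheld values, $\log N\le m\le\nu$, a clipping inspector with level $1/20$ makes $t=C(1/\sqrt n+\eps/\sqrt m)$ $(1/20)$-safe.
\item[(b)] With $m\ge0$ withheld and $m'\ge0$ fresh values, no inspector with level $1/20$ for all $\Normal(\mu,1)$ pools makes the following threshold $(1/20)$-safe:
\[
t=\frac1{4\sqrt n}+\frac{\eps}{100\sqrt{m+\eps^2m'+\log N}} .
\]
\end{enumerate}
\end{theorem}

Once $m\ge\log N$, knowledge of normality is thus worth only a constant factor.
If $\nu\ge\log N$, a margin of order $1/\sqrt n$ is reached with $O(\eps^2n+\log N)$ withheld values.
When $\eps^2n/\log N\to\infty$ this number is optimal, while an inspector restricted to fresh values needs order $n$ of them.
Taking $k=\lceil n^{3/4}\rceil$ gives the example in the introduction.

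\section{Conclusion}

Inspection after publication does not depend on normality.
A rank check and a comparison of clipped means hold the undetected bias to order $\Delta_q(v)$, and in the range of Theorem \ref{thm:lower} no distribution-free rule does better on any distribution.
The results also give a reason to ask authors for the list of datasets that they considered.
When most of the list is reported, rerunning part of the remainder can cost much less than an independent replication.

Two questions remain open.
\begin{itemize}
\item \textbf{Sharp constants:} Theorem \ref{thm:exact} is exact, but the constants in the other results are far apart. Calibrating the two checks by permutation may give a more practical rule.
\item \textbf{Large inspections:} At a fixed error level, Theorem \ref{thm:lower} does not cover $m$ close to or above $\nu$. The optimal bound for each distribution in that range is unknown to us.
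\end{itemize}

\appendix

\section{Lemmas}

\begin{fact}{\rm (Chernoff and Bernstein bounds)}
\label{fact:conc}
Let $\hat A$ be the empirical law of $\ell$ independent draws from $A$.
If $A(J)\le s$, then $\Prob[\hat A(J)\ge2s]\le e^{-\ell s/3}$.
If $A(J)\ge s$, then $\Prob[\hat A(J)\le s/2]\le e^{-\ell s/8}$.
If $f$ takes values in an interval of length $D$, then with probability at least $1-2e^{-L}$,
\[
|\hat Af-Af|\le\sqrt{2L\Var_A(f)/\ell}+2DL/(3\ell).
\]
These bounds come from moment generating functions, so by \cite[Theorem 4]{Hoe63} they also hold for draws without replacement from a population with law $A$.
\end{fact}

\begin{fact}{\rm (Stirling bounds)}
\label{fact:stirling}
For integers $j\ge1$, the ratio $j!/(j^{j+1/2}e^{-j})$ lies in $[\sqrt{2\pi},e]$.
\end{fact}

The first lemma is a standard relative deviation bound, which we prove in order to fix the constants.

\begin{lemma}{\rm (Sampling)}
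\label{lem:sample}
Let $\hat A$ be as in Fact \ref{fact:conc} with $\ell\ge m$, let $q,L$ be as in \eqref{eq:q}, and fix $a\le b$.
With probability at least $1-7e^{-L}$,
\[
\Lambda(\hat A,A)\le2\qquad\text{and}\qquad|\hat A\psi_{a,b}-A\psi_{a,b}|\le w_{a,b}(A).
\]
\end{lemma}
\begin{proof}
Since $L/\ell\le q/8$, the Bernstein deviation is at most $\frac12\sqrt{q\Var_A(\psi_{a,b})}+q(b-a)/12\le w_{a,b}(A)$.

Consider the half-lines in one direction, which are nested.
For $i\ge1$ let $J_i$ be the union of those with $A(J)\le iq/2$, and let $J_i'$ be the intersection of those with $A(J)\ge iq$, if there are any.
By continuity of measure, $A(J_i)\le iq/2$ and $A(J_i')\ge iq$.
By Fact \ref{fact:conc}, except with probability $2\sum_{i\ge1}e^{-iL}\le\frac52e^{-L}$, we have $\hat A(J_i)\le iq$ and $\hat A(J_i')\ge iq/2$ for all $i$.
Given $J$, the choice $i=\lfloor2A(J)/q\rfloor+1$ yields $\hat A(J)\le2A(J)+q$.
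The choice $i=\lfloor A(J)/q\rfloor$ yields $A(J)\le2\hat A(J)+q$, which is trivial if $i=0$.
A union bound over the two directions and the Bernstein event completes the proof.
\end{proof}

We use three simple properties without further comment.
First, $\Lambda(A,A'')\le\Lambda(A,A')\Lambda(A',A'')$.
Second, $\Lambda(A,B)\le\Lambda(A,A')$ if $B$ is a mixture of $A$ and $A'$.
Third, $w_{a,b}(A)$ does not decrease when $[a,b]$ is enlarged, because clipping is $1$-Lipschitz and so cannot increase a variance.

\begin{lemma}{\rm (Comparison of spreads)}
\label{lem:compare}
Let $\Lambda(A,B)\le\kappa$.
If $f$ is monotone with values in an interval of length $D$ that contains $0$, then $Af^2+qD^2\le\kappa(Bf^2+qD^2)$.
In particular, $w_{a,b}(A)\le\sqrt\kappa\,w_{a,b}(B)$.
\end{lemma}
\begin{proof}
Let the interval be $[-D_-,D_+]$.
Each of the sets $\{f>u\}$ and $\{f<-u\}$ is a half-line, empty or $\Real$, so it satisfies $A(J)\le\kappa B(J)+(\kappa-1)q$.
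Integrate against $2u\,du$ over $[0,D_+]$ and $[0,D_-]$ respectively, and use $D_+^2+D_-^2\le D^2$.
For the last claim take $f=\psi_{a,b}-B\psi_{a,b}$ and note that $\Var_A(\psi_{a,b})\le Af^2$.
\end{proof}

The last lemma shows that a reporter can imitate two independent samples from different laws, at the cost of a constant factor in probability.
The selection rule is H\'ajek's rejective sampling \cite{Haj64}.

\begin{lemma}{\rm (Splitting a pool)}
\label{lem:split}
Let $u_1,\dots,u_N$ be i.i.d.\ from $P$, and let $g,h$ be probability densities with respect to $P$ such that $pg+\eps h=1$.
There is a reporter whose reported values $x_1,\dots,x_n$ and withheld values $y_1,\dots,y_k$, each listed in random order, have joint density with respect to $P^N$ at least
\[
\frac14\prod_{i=1}^ng(x_i)\prod_{j=1}^kh(y_j)
\]
at every point where at least $N/2$ coordinates satisfy $gh\ge1/2$.
\end{lemma}
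\begin{proof}
Given the pool, consider independent Bernoulli variables with means $\lambda_i=pg(u_i)$, and let $\rho$ be the probability that their sum is $n$.
The reporter draws them conditionally on this event and publishes the successes.
If $\rho=0$, the reporter chooses uniformly; the claimed bound is zero at such points.
Since $\rho$ is a symmetric function of the pool and $1-\lambda_i=\eps h(u_i)$, the joint density where $\rho>0$ is
\[
\frac1\rho\binom Nnp^n\eps^k\prod_ig(x_i)\prod_jh(y_j).
\]
Fact \ref{fact:stirling} gives $\binom Nnp^n\eps^k\ge\sqrt{2\pi}\,e^{-2}(Np\eps)^{-1/2}\ge\frac13(Np\eps)^{-1/2}$.
At the points in question, $V=\sum_i\lambda_i(1-\lambda_i)\ge Np\eps/4$.
The characteristic function of the Bernoulli sum has modulus at most $e^{-V(1-\cos t)}\le e^{-2Vt^2/\pi^2}$ for $|t|\le\pi$.
Fourier inversion gives $\rho\le\sqrt{\pi/(8V)}\le\frac43(Np\eps)^{-1/2}$, and the claim follows.
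\end{proof}

Because the withheld values are in random order, we may take $y_1,\dots,y_m$ to be the inspected ones.

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:exact}}

\begin{proof}
The function of $s$ in $t^*$ is continuous and tends to $-\infty$ at both ends, so the maximum exists.
As $m\le n$, replacing $s>\sqrt\beta$ by $\beta/s$ does not decrease it.
Hence there is a maximizer $s^*\le\sqrt\beta$.
The map $u\mapsto z_{e^{-u}}$ is concave, being the inverse of the increasing convex function $-\log\bPhi$.
For $m=n$ we may therefore take $s^*=\sqrt\beta$.

(a) If $\mu=0$, a report with $\hmu_P\ge t^*$ passes only if $\hmu_I>z_\delta/\sqrt m$, which has probability $\delta$.
For the level, write $\mu=(z_\delta+z_s)/\sqrt m$ with $s\in(0,1)$.
An honest reporter is flagged with probability $s\,\bPhi(\sqrt n(t^*-\mu))$.
This is at most $\beta$ if $s\le\beta$.
It is also at most $\beta$ if $s>\beta$, because then $\sqrt n(t^*-\mu)\ge z_{\beta/s}$.

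(b) Put $\mu^*=(z_\delta+z_{s^*})/\sqrt m$, which is nonnegative since $s^*\le1-\delta$.
Under $\Normal(\mu^*,1)^n$ the event $\{\hmu_P\ge t\}$ has a probability $u>\beta/s^*$.
Let $Q$ be the conditional law given this event.
Under $Q\otimes\Normal(\mu^*,1)^m$, an inspector with level $\beta$ passes the report with probability at least $1-\beta/u$.
By the Neyman--Pearson lemma, under $Q\otimes\Normal(0,1)^m$ it does so with probability at least
\[
\bPhi(\sqrt m\,\mu^*-z_{\beta/u})=\bPhi(z_\delta+z_{s^*}-z_{\beta/u})>\delta .
\]
This bound depends on neither $N$ nor the inspector.

The law $Q$ is absolutely continuous with respect to $\Normal(0,1)^n$, so it is a total variation limit of laws with bounded density ratio.
The reporter forms $\lfloor N/n\rfloor$ random disjoint blocks of size $n$ and runs rejection sampling on them for such a law.
For large $N$ the report is as close to $Q$ in total variation as desired, so $t$ is not $\delta$-safe.
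\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Write $\tau_+=G(x-b)_+$, $\tau_-=H(a-x)_+$ and $\tau=\tau_++\tau_-$.
If $q\ge1/62$, then (a) is trivial and (b) follows from $\hmu_P-\mu_H\le b-a+\tau\le62w_{a,b}(B)+\tau$.
For (a) and (b) we may therefore assume $q<1/62$. By construction,
\begin{equation}
G(x<\ha)\le15q\le G(x\le\ha),\qquad G(x>\hb)\le15q\le G(x\ge\hb).
\label{eq:quant}
\end{equation}

(a) Let $A=F$ for fresh values and $A=F_v$ for withheld values.
With an honest reporter, each of $G$ and $\hat H$ is the empirical law of a sample of size at least $m$ from $A$.
Put
\[
a_0=\inf\{t:A(x\le t)\ge31q\},\qquad b_0=\sup\{t:A(x\ge t)\ge31q\}.
\]
Then $a_0\le b_0$ because $31q<1/2$.
With probability at least $1-14e^{-L}\ge1-\beta$, both samples satisfy the conclusion of Lemma \ref{lem:sample} for $[a_0,b_0]$.
On this event $\Lambda(G,\hat H)\le4$.
Moreover, $G(x\le a_0)$ and $G(x\ge b_0)$ are at least $32q/2-q=15q$, so $[a_0,b_0]\subseteq[\ha,\hb]$.
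Similarly, $G(x>b_0)$ and $\hat H(x<a_0)$ are at most $63q$. Since
\[
-(a_0-\ha)\one\{x<a_0\}\le\hpsi(x)-\psi_{a_0,b_0}(x)\le(\hb-b_0)\one\{x>b_0\},
\]
we obtain, using Lemma \ref{lem:compare},
\[
G\hpsi-\hat H\hpsi\le2w_{a_0,b_0}(A)+63q(\hb-\ha)\le(2\sqrt2+63)\hw\le66\hw .
\]
Thus the report passes.

(b) Now $G,\ha,\hb$ are fixed.
With probability at least $1-\delta$, the conclusion of Lemma \ref{lem:sample} holds for $\hat H$, $H$ and $[\ha,\hb]$.
Suppose that it does and that the report passes.
Then $\Lambda(G,H)\le8$, so Lemma \ref{lem:compare} and \eqref{eq:quant} give
\begin{equation}
\begin{gathered}
G\hpsi-H\hpsi\le66\hw+w_{\ha,\hb}(H)\le69\hw,\\
H(x<\ha)\le127q,\qquad H(x\le\ha)\ge q,\qquad H(x\ge\hb)\ge q.
\end{gathered}
\label{eq:pass}
\end{equation}
Take any $a\le b$, and put $a'=\min(a,\ha)$ and $b'=\max(b,\hb)$. We have
\[
(x-\hb)_+\le(x-b)_++(b'-a')\one\{x>\hb\},\qquad
(\ha-x)_+\le(a-x)_++(b'-a')\one\{x<\ha\}.
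\]
Together with $x=\hpsi(x)+(x-\hb)_+-(\ha-x)_+$, this yields
\begin{equation}
\hmu_P-\mu_H\le69\hw+\tau+142q(b'-a')\le211\,w_{a',b'}(G)+\tau .
\label{eq:wide}
\end{equation}

It remains to return from $[a',b']$ to $[a,b]$.
Since $G(x\ge\hb)\ge q$ and $H(x\le\ha)\ge q$, Markov's inequality gives
\[
q(b'-b)\le\tau_+,\qquad q(a-a')\le\tau_- .
\]
Write $\psi_{a',b'}=\psi_{a,b}+f_+-f_-$, where $f_+=\min\{(x-b)_+,b'-b\}$ and $f_-=\min\{(a-x)_+,a-a'\}$.
Then $qGf_+^2\le q(b'-b)\tau_+\le\tau_+^2$, and likewise $qHf_-^2\le\tau_-^2$.
By Lemma \ref{lem:compare},
\[
qGf_-^2\le8\bigl(qHf_-^2+q^2(a-a')^2\bigr)\le16\tau_-^2 .
\]
The triangle inequality and $\Lambda(G,B)\le8$ now give
\[
w_{a',b'}(G)\le w_{a,b}(G)+q(b'-b)+q(a-a')+\sqrt{qGf_+^2}+\sqrt{qGf_-^2}\le\sqrt8\,w_{a,b}(B)+5\tau .
\]
Substituting into \eqref{eq:wide} proves (b).

(c) Here $H$ is the empirical law of the withheld values.
Hence $F_v=pG+\eps H$ and $\hmu_P-\hmu_A=\eps(\hmu_P-\mu_H)$.
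Apply (b) with $B=F_v$, and use $\tau_+\le\frac1n\sum_i(v_i-b)_+$ and $\tau_-\le\frac1k\sum_i(a-v_i)_+$.
\end{proof}

\subsection{Proofs of Corollaries \ref{cor:fresh} and \ref{cor:rates}}

\begin{proof}[Proof of Corollary \ref{cor:fresh}]
We use \eqref{eq:pass} with $H=F$.
Chebyshev's inequality shows that $\ha$ and $\hb$ lie within $\sigma/\sqrt q$ of $\mu$.
Hence $\hw\le\sqrt8\,w_{\ha,\hb}(F)\le\sqrt{40}\,\sigma\sqrt q$.
By the Cauchy--Schwarz inequality,
\[
F(\ha-x)_+\le|\ha-\mu|F(x<\ha)+\sigma\sqrt{F(x<\ha)}\le139\,\sigma\sqrt q .
\]
Therefore $G\hpsi-\mu\le69\hw+F(\ha-x)_+\le600\,\sigma\sqrt q$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rates}]
By translation assume $\mu=0$, and let $s_r=(F_v|x|^r)^{1/r}$. We may assume $s_r>0$, since otherwise $\Delta_q(v)=0$.
In \eqref{eq:Delta} take $b=-a=T=s_r(N/(q\nu))^{1/r}$.
The tail terms add up to at most $(N/\nu)s_r^rT^{1-r}=qT$.
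The variance of $\psi_{-T,T}$ under $F_v$ is at most $s_2^2$, and for $r\le2$ it is also at most $s_r^rT^{2-r}\le qT^2$. Thus
\[
\Delta_q(v)\le\eps\bigl(\sqrt q\,s_2\one\{r>2\}+4qT\bigr).
\]
By Markov's inequality, with probability at least $1-\delta$ we have $s_r\le(2/\delta)\|v_1\|_r$ and, if $r>2$, also $s_2\le(2/\delta)\|v_1\|_2$.
As $q=8L/m$, Theorem \ref{thm:main}(c) gives the second rate.
In the sub-Gaussian case $\|v_1\|_r=O(\sigma\sqrt r)$ for all $r\ge2$.
Choosing $r=2+\log(Nm/\nu)$ makes $(N/(q\nu))^{1/r}\le e$, and the first rate follows because $2+\log m\le2m$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
In this proof we reset $q=\log(1/\eta)/(16m)$, so that $q\le1/16$ and $q\nu\ge5400$.
The value in \eqref{eq:q} is larger by a factor of at most $256$, and $\Delta_{\lambda q}\le\lambda\Delta_q$ for $\lambda\ge1$.
It therefore suffices to obtain a bias of $\Delta_q(v)/60$ for the new $q$.

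\emph{The reporter.}
Using extra randomness, the reporter writes $v_i=F^{-1}(u_i)$ with $u_i$ i.i.d.\ uniform on $(0,1)$.
We represent the fresh values in the same way.
Divide $(0,1)$ into $I_-=(0,q\eps)$, $I_0=[q\eps,1-qp]$ and $I_+=(1-qp,1)$, and put
\[
a=F^{-1}(q\eps),\qquad b=F^{-1}(1-qp),\qquad D=b-a,\qquad \zeta(u)=\psi_{a,b}(F^{-1}(u)).
\]
Let $\E_0$ denote the uniform average over $I_0$, and let $\theta$ and $s^2$ be the mean and variance of $\zeta$ under it.
Set $\omega=\sqrt{qs^2+q^2D^2}$ and $f=q(\zeta-\theta)/(2\omega)$, with $f=0$ if $\omega=0$.
Then $\E_0f=0$, $|f|\le1/2$ and $\E_0f^2\le q/4$. Define
\[
(g,h)=\begin{cases}(0,\ 1/\eps)&\text{on }I_-,\\(1+\eps f,\ 1-pf)&\text{on }I_0,\\(1/p,\ 0)&\text{on }I_+.\end{cases}
\]
These are probability densities with $pg+\eps h=1$.
On $I_0$ one of them is at least $1$ and the other at least $1/2$, so $gh\ge1/2$ there.
We use the reporter of Lemma \ref{lem:split}.

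\emph{A reference law.}
Let $h'=h\one_{I_0}/(1-q)$ and $h''=pg+\eps h'$.
These are densities with $h'\le h/(1-q)$ and $h''\le1/(1-q)$.
Let $Q$ be the product law under which the $x_i$ have density $g$, the inspected $y_1,\dots,y_m$ have density $h'$, the other $y_j$ have density $h$, and the $m$ fresh values have density $h''$.
Let $\mathcal E_0$ be the event that at least half of the pool lies in $I_0$.
By Lemma \ref{lem:split}, every event $\mathcal E\subseteq\mathcal E_0$ satisfies
\begin{equation}
\Prob[\mathcal E]\ge\tfrac14(1-q)^{2m}Q[\mathcal E]\ge\tfrac14e^{-4qm}Q[\mathcal E]=\tfrac14\eta^{1/4}Q[\mathcal E].
\label{eq:transfer}
\end{equation}
Under $Q$ each pool value falls outside $I_0$ independently with probability at most $1/16$.
Since $N\ge5400$, Hoeffding's inequality gives $Q[\mathcal E_0^c]\le1/18$.

\emph{The report is unlikely to be flagged under $Q$.}
On $I_0$ we have $g-h=f$ and $g\ge1/2$, and also $\E_0g=\E_0h=1$. Hence
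\[
\int\frac{h'^2}{g}=\frac{1+\E_0[f^2/g]}{1-q}\le\frac{1+q/2}{1-q}\le e^{2q}.
\]
By convexity the same bound holds for $h''$.
If all the observed values were i.i.d.\ with density $g$, they would be distributed as for an honest reporter with an i.i.d.\ pool, and the inspector would flag with probability at most $\eta$.
The Cauchy--Schwarz inequality therefore gives
\[
Q[\text{flag}]\le\sqrt{\eta\,e^{4qm}}=\eta^{3/8}<1/3 .
\]

\emph{The bias is large under $Q$.}
Let $Z=\frac1n\sum_i\zeta(x_i)-\frac1k\sum_j\zeta(y_j)$.
Almost surely no reported value is below $a$ and no withheld value is above $b$. Consequently,
\begin{equation}
\frac{\hmu_P-\hmu_A}{\eps}=Z+\frac1n\sum_{i=1}^N(v_i-b)_++\frac1k\sum_{i=1}^N(a-v_i)_+ .
\label{eq:identity}
\end{equation}
We claim that $Z\ge w_{a,b}(F_v)/60$ with $Q$-probability at least $1-2/18$.
If $\omega=0$, both sides vanish, so let $\omega>0$. Since $qD\le\omega$,
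\[
\int\zeta(g-h)=qD+(1-q)\frac{qs^2}{2\omega}\ge\frac25\omega .
\]
Also $\int\zeta g\ge\theta\ge\int\zeta h'$.
At least half of the $y_j$ have density $h$, so $\E_QZ\ge\omega/5$.
Under each of $g,h,h'$, the mean of $(\zeta-\theta)^2$ is at most $qD^2+\frac32s^2\le3\omega^2/(2q)$.
Thus $\Var_Q(Z)\le3\omega^2/(q\nu)$, and Chebyshev's inequality gives
\[
Q[Z<\omega/10]\le300/(q\nu)\le1/18 .
\]
By the same moment bound and Markov's inequality, $q\Var_{F_v}(\psi_{a,b})\le27\omega^2$ except with probability $1/18$.
In that case $w_{a,b}(F_v)\le6\omega$, which proves the claim.

With $Q$-probability at least $1-1/3-3/18=1/2$, the event $\mathcal E_0$ holds, the report passes, and $\hmu_P-\hmu_A\ge\Delta_q(v)/60$ by \eqref{eq:identity}.
By \eqref{eq:transfer}, the true probability of this is at least $\eta^{1/4}/8$, which exceeds $\eta$ because $\eta<1/16$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:design}}

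\begin{proof}
(a) Apply the sub-Gaussian case of Corollary \ref{cor:rates} with $\sigma=2$, $\beta=1/20$ and $\delta=1/60$.
Since $m\ge\log N$, we have $R\le2/\sqrt m$.
Moreover, $\hmu_A\le z_{1/60}/\sqrt n$ with probability at least $59/60$.
A union bound gives the claim.

(b) Let $\gamma=1/100$, $M=m+\eps^2m'+\log N$ and $\theta=\gamma\eps/\sqrt M$, so that $t=\theta+1/(4\sqrt n)$.
Expectations and densities below refer to $P=\Normal(0,1)$.
The law $\Normal(\theta,1)$ has density $1+\eps f_0$, where
\[
f_0(x)=\frac{e^{\theta x-\theta^2/2}-1}{\eps},\qquad\E f_0=0,\qquad\E f_0^2=\frac{e^{\theta^2}-1}{\eps^2}\le\frac{2\gamma^2}{M}.
\]
On $S=\{|x|\le\sqrt M/(8\gamma)\}$ we have $|\theta x-\theta^2/2|\le\eps/7$, and hence $|f_0|\le1/4$.
Put $f=f_0\one_S-\E[f_0\one_S]$.
Then $\E f=0$, $|f|\le1/2$ and $\E f^2\le2\gamma^2/M$.
Since $P(S^c)\le2e^{-2M}$ and $M\ge\log N\ge\log2$, the Cauchy--Schwarz inequality gives
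\[
\E|f-f_0|\le2\E[|f_0|\one_{S^c}]\le4\gamma e^{-M}/\sqrt M\le5\gamma/N .
\]
Use the reporter of Lemma \ref{lem:split} with $g=1+\eps f$ and $h=1-pf$, for which $gh\ge1/2$ everywhere.

Let $Q$ be the product law under which the reported, withheld and fresh values have densities $g$, $h$ and $1$.
We compare its observed part with an i.i.d.\ $\Normal(\theta,1)$ sample in total variation.
Replacing the report by $n$ draws from $\Normal(\theta,1)$ costs at most $n\E|f-f_0|/2\le5\gamma/2$.
Replacing the $m$ inspected withheld values by draws from $P$ costs at most $\frac12\sqrt{e^{2\gamma^2}-1}\le\gamma$, by the $\chi^2$ bound on total variation.
Shifting all $m+m'$ inspected values by $\theta$ then costs at most $\theta\sqrt{m+m'}/2\le\gamma/2$, by Pinsker's inequality.
The total is at most $4\gamma$.

An honest reporter with an $\Normal(\theta,1)$ pool has $\hmu_P\ge t$ and passes with probability at least $\bPhi(1/4)-1/20\ge0.35$.
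The same event therefore has $Q$-probability at least $0.31$.
By Lemma \ref{lem:split}, its true probability for our reporter is at least $0.31/4>1/20$.
\end{proof}

\end{document}
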